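\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\kl}{kl}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ans}{A_{\preceq}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bx}{\boldsymbol{x}}

\title{A Short Proof That Order-Aware Track-and-Stop\\ Attains the Characteristic Time}
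\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed-confidence identification asks how many samples are needed to answer a question about a bandit with error probability at most $\delta$. For multi-objective Gaussian bandits, Xue, Cheng, Wan, and Qiu proved that Order-Aware Track-and-Stop (OATS) is $\delta$-correct and that its expected stopping time, divided by $\log(1/\delta)$, tends to the characteristic time. We give a short, self-contained proof of this theorem for the same algorithm, threshold, and hypotheses. The proof rests on one deterministic inequality: at every round, the square root of the evidence per sample differs from its optimal value by at most a constant times the current and average estimation errors, plus $O(t^{-1/2})$. The confidence bound that gives correctness also controls these errors, and dominated convergence then gives the limit. The argument needs no continuity in the allocation, no stabilization time, no second concentration estimate, and no change of measure. It also yields convergence almost surely and in every $L^p$ with $p<\infty$.
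\end{abstract}

\section{Introduction}
\label{sec:introduction}

In best-arm identification (BAI), a learner samples arms until it can name the best one with prescribed confidence. When rewards are vectors, the meaning of ``best'' is supplied by a preference order, such as Pareto dominance, a linear scalarization, or a lexicographic ranking. In each case, the cost of identification is measured by a max--min quantity called the characteristic time \citep{garivier2016}. \citet[Theorem~2]{xue2026} showed that their algorithm \textsc{OATS} attains this quantity for Gaussian rewards, under any preference order and on any locally stable model class. The class need not be closed, convex, or bounded, and the optimal allocation need not be unique.

Their proof, like the classical analyses of Track-and-Stop, is local. It establishes continuity of the information rate, waits until the estimates stay near the truth, and then waits until the sampling proportions have caught up. These waiting times must be shown to be integrable, and a separate change of measure supplies the lower half of the limit. This leads to our question: \emph{Can the theorem be read off from a single estimate that is valid at every round?}

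We show that it can. The contributions are the following.
\begin{itemize}
\item We show that the square roots of the plug-in and true information rates differ by at most twice the estimation error, \emph{even when the plug-in answer is wrong} (Lemma~\ref{lem:plugin}). There is then no need to wait for the answer to become correct.
\item We deduce a deterministic, two-sided bound on the stopping statistic (Proposition~\ref{prop:pathwise}). Forced exploration absorbs the rounding error of tracking, so that one use of Jensen's inequality replaces continuity in the allocation.
\item We prove the theorem of \citet{xue2026} in full from this bound and one union bound (Theorem~\ref{thm:optimality}). The proof, in Appendices~\ref{app:plugin}--\ref{app:optimality}, invokes no result from the bandit literature.
\end{itemize}

\section{Related Work}
\label{sec:related-work}

We discuss the two main ways of analyzing Track-and-Stop and then list the ideas that we borrow.

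\paragraph{Analyses by continuity.}
Sampling according to a plug-in max--min design goes back to \citet{chernoff1959}. \citet{garivier2016} introduced Track-and-Stop and proved its optimality for scalar BAI using continuity of the unique optimal allocation. The textbook Gaussian treatment follows the same route \citep[Chapter~33]{lattimore2020}. \citet[Theorem~7]{degenne2019multiple} covered general single-answer problems by proving that the set of optimal allocations is convex and upper hemicontinuous. The closest work is \citet{xue2026}, who follow the values of the allocations rather than the allocations themselves. Their proof still uses joint continuity and an integrable stabilization time for each accuracy level.

\paragraph{Non-asymptotic analyses.}
\citet{degenne2019games} bound the stopping statistic from below by a sum of per-round values, for optimistic and game-based sampling rules. \citet{poiani2025} do so for Track-and-Stop itself. They treat rounds with a wrong answer by noting that the true instance is then an alternative, a fact that we also use. Both papers cover sub-Gaussian exponential families, but they assume a bounded parameter set, and their bounds are one-sided and hold on concentration events. The boundedness assumption excludes the unrestricted models of \citet{xue2026}.

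\paragraph{Borrowed ideas.}
From \citet{xue2026} we take the triangle inequality for the square root of the information, the use of concavity, and the union bound over count vectors. The tracking induction is due to \citet{garivier2016}, and the chi-square tail bound is that of \citet{laurent2000}. Bounding all estimation errors by one light-tailed random variable is a device of \citet{qin2017}. \citet{nguyen2026} also pass to expectations by using a confidence bound at all levels. Evaluating a process just before and at a first passage time is classical in renewal theory \citep{gut2009}. To our knowledge, what is new is the unconditional form of Lemma~\ref{lem:plugin}, the two-sided inequality of Proposition~\ref{prop:pathwise}, and the proof that results from them.

\section{Preliminaries}
\label{sec:preliminaries}

\paragraph{Notation.}
We write $[K]=\{1,\ldots,K\}$, $\Delta_K$ for the probability simplex in $\R^K$, and $\one_K$ for the all-ones vector. Distances $\dist(\bx,B)$ in $\R^{K\times M}$ refer to the Frobenius norm $\|\cdot\|_F$. For $w\in\Delta_K$ and a matrix $\bx$ with rows $x_i$, set
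\[
  \|\bx\|_w=\Bigl(\frac12\sum_{i=1}^K w_i\|x_i\|_2^2\Bigr)^{1/2}.
\]
This is a seminorm, and $\|\bx\|_w\le\|\bx\|_F$.

\paragraph{Fixed-confidence identification.}
There are $K\ge2$ arms and $M\ge1$ objectives. The unknown mean matrix $\bmu$ lies in a known class $\Theta\subseteq\R^{K\times M}$, and each pull of arm $i$ returns an independent draw from $\mathcal N(\mu_i,I_M)$. The learner must output $\ans(\bmu)$, the set of arms that are maximal for a known order $\preceq$. We use only that the set of answers $\mathcal A=\ans(\Theta)$ is finite. An algorithm is \emph{$\delta$-correct} if, under each $\bmu\in\Theta$, its stopping time $\tau_\delta$ is almost surely finite and its output equals $\ans(\bmu)$ with probability at least $1-\delta$.

Let $\Theta_A=\{\bnu\in\Theta:\ans(\bnu)=A\}$, and let $\Alt(\bmu)=\Theta\setminus\Theta_{\ans(\bmu)}$ be the set of alternatives to $\bmu$. The hypotheses of \citet[Theorem~2]{xue2026}, which we adopt throughout, can be stated as follows.

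\begin{assumption}[Local stability and nonempty alternatives]
\label{ass:stability}
For each $\bmu\in\Theta$, the set $\Alt(\bmu)$ is nonempty and $\dist(\bmu,\Alt(\bmu))>0$.
\end{assumption}

\paragraph{Characteristic time.}
The information rate of an allocation $w$ for an answer $A$ at a matrix $\bx$ is
\[
  g_A(\bx,w)=\inf_{\bnu\in\Theta\setminus\Theta_A}\|\bx-\bnu\|_w^2.
\]
From now on, fix the true instance $\bmu\in\Theta$, and write $A^*=\ans(\bmu)$ and
\begin{equation}
  f(w)=\sqrt{g_{A^*}(\bmu,w)}=\inf_{\bnu\in\Alt(\bmu)}\|\bmu-\bnu\|_w,
  \qquad
  \gamma=\sup_{w\in\Delta_K}f(w).
  \label{eq:f}
\end{equation}
The characteristic time is $T_{\preceq}(\bmu)=\gamma^{-2}$. The function $f$ is concave, being an infimum of square roots of nonnegative linear functions. With $\rho=\dist(\bmu,\Alt(\bmu))$, we have $\rho/\sqrt{2K}=f(\one_K/K)\le\gamma\le\rho$, so $0<\gamma<\infty$.

\section{A Uniform Bound for the Plug-in Information}
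\label{sec:plugin}

This section compares $f$ with the function that a learner can compute from an estimate $\bx$. Call $A\in\mathcal A$ a \emph{nearest answer} to $\bx$ if it minimizes $\dist(\bx,\Theta_A)$.

\begin{lemma}[Plug-in bound]
\label{lem:plugin}
Let $A$ be a nearest answer to an arbitrary $\bx\in\R^{K\times M}$. Then
\begin{equation}
  \bigl|\sqrt{g_A(\bx,w)}-f(w)\bigr|\le2\|\bx-\bmu\|_F
  \qquad\text{for all }w\in\Delta_K.
  \label{eq:plugin}
\end{equation}
Consequently, every maximizer $\widehat w$ of $g_A(\bx,\cdot)$ satisfies $\gamma-f(\widehat w)\le4\|\bx-\bmu\|_F$.
\end{lemma}

When $A$ is correct, Eq.~(\ref{eq:plugin}) compares the distances from two points to the same set. When $A$ is wrong, $\bx$ is at least as close to the alternatives as it is to $\bmu$, and both terms are themselves at most $2\|\bx-\bmu\|_F$. A wrong answer is therefore already paid for by the estimation error. Since the bound is uniform in $w$, it serves for both the sampling rule and the stopping rule.

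\section{Attaining the Characteristic Time}
\label{sec:algorithm}

This section recalls \textsc{OATS} and states its guarantees. Let $N(t)=(N_i(t))_{i\in[K]}$ be the pull counts after $t$ rounds, and let $\widehat\bmu_t$ be the empirical mean matrix, with rows $\widehat\mu_i(t)$. The threshold is
\begin{equation}
  \beta(t,\delta)=\frac D2+\sqrt{D\,x_{t,\delta}}+x_{t,\delta},
  \qquad D=KM,\qquad x_{t,\delta}=\log\frac{2(t+1)^{K+2}}{\delta}.
  \label{eq:threshold}
\end{equation}

\begin{algorithm}[H]
\caption{\textsc{OATS} \citep{xue2026}}
\label{alg:oats}
\begin{algorithmic}[1]
\State Draw one sample from every arm, and let $S(K)=\one_K$
\For{$t=K,K+1,\ldots$}
  \State Let $\widehat A_t$ be a nearest answer to $\widehat\bmu_t$, and let $Z_t=t\,g_{\widehat A_t}(\widehat\bmu_t,N(t)/t)$
  \State If $Z_t>\beta(t,\delta)$, stop and output $\widehat A_t$
  \State Choose $w_t\in\argmax_{w\in\Delta_K}g_{\widehat A_t}(\widehat\bmu_t,w)$
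  \State Let $S(t+1)=S(t)+(1-t^{-1/2})w_t+t^{-1/2}\one_K/K$
  \State Pull an arm $i$ that maximizes the deficit $S_i(t+1)-N_i(t)$
\EndFor
\end{algorithmic}
\end{algorithm}

As in \citet{xue2026}, ties are broken by fixed measurable rules that do not involve $\delta$.\footnote{Such rules exist. As an infimum of continuous functions, $g_A$ is upper semicontinuous, so its maximum over $\Delta_K$ is attained. By the triangle inequality, $\max_w\sqrt{g_A(\bx,w)}$ is Lipschitz in $\bx$. The set of maximizers thus has a closed graph, and its lexicographically smallest element is a Borel function of $\bx$.} For the analysis, we let the sampling continue forever. This gives one process for all $\delta$, on which $\tau_\delta=\inf\{t\ge K:Z_t>\beta(t,\delta)\}$. Write $e_t=\|\widehat\bmu_t-\bmu\|_F$ for the estimation error.

\begin{proposition}[Pathwise growth of the evidence]
\label{prop:pathwise}
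For every sequence of observations and every $t\ge K$, we have $\min_iN_i(t)\ge\sqrt t/K^2$ and
\begin{equation}
  \Bigl|\sqrt{Z_t/t}-\gamma\Bigr|
  \le 2e_t+\frac4t\sum_{s=K}^{t-1}e_s+\frac{\gamma K^2}{\sqrt t}.
  \label{eq:pathwise}
\end{equation}
\end{proposition}

The three terms are the costs of testing at an estimate, allocating at past estimates, and exploring. Once the errors are shown to decay, Proposition~\ref{prop:pathwise} says that $\sqrt{Z_t}$ grows like $\gamma\sqrt t$. It then meets $\sqrt{\beta(t,\delta)}\approx\sqrt{\log(1/\delta)}$ near $t=\gamma^{-2}\log(1/\delta)$. The next theorem makes this precise.

\begin{theorem}[Asymptotic optimality of \textnormal{OATS}]
\label{thm:optimality}
Under Assumption~\ref{ass:stability}, \textnormal{OATS} is $\delta$-correct for each $\delta\in(0,1)$, and each $\bmu\in\Theta$ satisfies
\begin{equation}
  \lim_{\delta\downarrow0}\frac{\E_{\bmu}[\tau_\delta]}{\log(1/\delta)}=T_{\preceq}(\bmu).
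  \label{eq:optimality}
\end{equation}
Moreover, $\tau_\delta/\log(1/\delta)\to T_{\preceq}(\bmu)$ almost surely and in $L^p(\Prob_{\bmu})$ for all $1\le p<\infty$.
\end{theorem}

The first sentence is Theorem~2 of \citet{xue2026}, and the second is a by-product of our proof. The limit is called optimal because no $\delta$-correct algorithm has a smaller one. We recall this standard fact in Appendix~\ref{app:lower-bound}, but we do not use it: Eq.~(\ref{eq:pathwise}) is two-sided and gives both halves of Eq.~(\ref{eq:optimality}). Table~\ref{tab:comparison} shows which parts of the original proof remain.

\begin{table}[H]
\centering
\small
\caption{The proof of \citet[Theorem~2]{xue2026} and the present proof.}
\label{tab:comparison}
\begin{tabular}{ll}
\toprule
Original argument & Present argument\\
\midrule
Step 1: joint continuity of the information & Replaced by Lemma~\ref{lem:plugin}\\
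Step 2: confidence event & Kept\\
Step 3: tracking & Kept\\
Step 4: second tail bound, integrable last exit time & Removed; the confidence event is reused\\
Step 5: uniform continuity, further waiting times & Replaced by one use of Jensen's inequality\\
Step 6: monotonicity and inversion of $\beta(t,\delta)/t$ & Replaced by dominated convergence\\
Lower half of the limit: change of measure & Removed\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Work}
\label{sec:conclusion}

We derived the asymptotic optimality of \textsc{OATS} from a deterministic inequality and the confidence bound already required for correctness. The inequality holds at every round, so the proof never has to locate a time after which the algorithm behaves well.

The argument uses that the square root of the Gaussian divergence is a norm, and it does not cover general exponential families as written. Finding a substitute for Lemma~\ref{lem:plugin} in that setting is a natural next step. We also chose the exponents below for convenience and have not tried to find the second-order term of $\E_{\bmu}[\tau_\delta]$.

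\appendix

\bigskip
\begin{center}
\LARGE\textbf{Appendix}
\end{center}

\section{Proof of Lemma~\ref{lem:plugin}}
\label{app:plugin}

\begin{proof}
Let $r=\|\bx-\bmu\|_F$. If $A=A^*$, the two terms in Eq.~(\ref{eq:plugin}) are the $\|\cdot\|_w$-distances from $\bx$ and from $\bmu$ to $\Alt(\bmu)$. They differ by at most $\|\bx-\bmu\|_w\le r$.

If $A\ne A^*$, then $\bmu\in\Theta\setminus\Theta_A$, so $\sqrt{g_A(\bx,w)}\le r$. Also, $\Theta_A\subseteq\Alt(\bmu)$ and $A$ is a nearest answer, so
\[
  f(w)\le\dist(\bmu,\Theta_A)\le r+\dist(\bx,\Theta_A)\le r+\dist(\bx,\Theta_{A^*})\le2r.
\]
Both terms lie in $[0,2r]$, which proves Eq.~(\ref{eq:plugin}). Finally, for every $w$,
\[
  f(w)\le\sqrt{g_A(\bx,w)}+2r\le\sqrt{g_A(\bx,\widehat w)}+2r\le f(\widehat w)+4r.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:pathwise}}
\label{app:pathwise}

\begin{proof}
All sums over $s$ run from $K$ to $t-1$. Let $m_t=K+\sum_ss^{-1/2}$ be the total mass given to initialization and exploration, so that $\sqrt t\le m_t\le K+2\sqrt t$.

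\paragraph{Step 1: tracking.}
The vectors $N(t)$ and $S(t)$ both have coordinate sum $t$. Before each pull, the deficits therefore sum to one, and the selected arm has a positive deficit. Since the targets never decrease, induction from $N(K)=S(K)$ gives $N_j(t)\le S_j(t)+1$ for all $j$. Summing over $j\ne i$ yields
\begin{equation}
  N_i(t)+K-1\ \ge\ S_i(t)=\sum_s(1-s^{-1/2})w_{s,i}+\frac{m_t}K.
  \label{eq:tracking}
\end{equation}
As $N_i(t)\ge1$, the left side is at most $KN_i(t)$. Hence $N_i(t)\ge m_t/K^2\ge\sqrt t/K^2$.

\paragraph{Step 2: averaging.}
By Eq.~(\ref{eq:plugin}), $\sqrt{Z_t/t}$ is within $2e_t$ of $f(N(t)/t)$, which lies in $[0,\gamma]$. It thus suffices to prove
\begin{equation}
  \gamma-f\Bigl(\frac{N(t)}t\Bigr)\le\frac4t\sum_se_s+\frac{\gamma K^2}{\sqrt t}.
  \label{eq:averaging}
\end{equation}
For $t\le K^4$, the last term is at least $\gamma$ and there is nothing to prove. For $t>K^4$, we have $m_t/K\ge K$. By Eq.~(\ref{eq:tracking}), the vector $N(t)-\sum_s(1-s^{-1/2})w_s$ is then nonnegative, and its coordinates sum to $m_t$. So $N(t)/t$ is exactly a convex combination,
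\[
  \frac{N(t)}t=\sum_s\frac{1-s^{-1/2}}t\,w_s+\frac{m_t}t\,v
  \qquad\text{for some }v\in\Delta_K.
\]
The convex function $\gamma-f$ is at most $4e_s$ at $w_s$, by Lemma~\ref{lem:plugin}, and at most $\gamma$ at $v$. Since $m_t\le3\sqrt t\le K^2\sqrt t$, Jensen's inequality gives Eq.~(\ref{eq:averaging}).
\end{proof}

\section{Proof of Theorem~\ref{thm:optimality}}
\label{app:optimality}

\begin{proof}
Write $\ell=\log(1/\delta)$ and $Q_t=\frac12\sum_iN_i(t)\|\widehat\mu_i(t)-\mu_i\|_2^2$.

\paragraph{Step 1: the confidence bound.}
Generate in advance an independent sequence of samples for each arm. For a fixed vector $n$ of positive counts, let $Q(n)$ be the expression $Q_t$ computed from the first $n_i$ samples of each arm $i$. Then $Q_t=Q(N(t))$ and $2Q(n)\sim\chi_D^2$, so $\E_{\bmu}[\exp(\lambda Q(n))]=(1-\lambda)^{-D/2}$ for $\lambda<1$. Set $a=2\sqrt{x_{t,\delta}/D}$ and $y=1+a+a^2/2$, so that $\beta(t,\delta)=Dy/2$ and $y\le\exp(a)$. Markov's inequality with $\lambda=1-1/y$ gives
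\[
  \Prob_{\bmu}\bigl(Q(n)>\beta(t,\delta)\bigr)
  \le\bigl(y\exp(1-y)\bigr)^{D/2}
  \le\exp(-Da^2/4)
  =\frac{\delta}{2(t+1)^{K+2}}.
\]
At most $(t+1)^K$ count vectors sum to $t$. A union bound over $n$ and $t$ therefore shows that
\begin{equation}
  \Prob_{\bmu}\bigl(Q_t>\beta(t,\delta)\text{ for some }t\ge K\bigr)\le\delta
  \qquad\text{for every }\delta\in(0,1).
  \label{eq:confidence}
\end{equation}
If $\widehat A_t\ne A^*$, then $\bmu$ is feasible in the infimum defining $Z_t$, so $Z_t\le Q_t$. Thus \textsc{OATS} stops with a wrong answer with probability at most $\delta$.

\paragraph{Step 2: one bound for all rounds and confidence levels.}
Eq.~(\ref{eq:threshold}) gives $\ell\le\beta(t,\delta)\le(\sqrt{D/2}+\sqrt{x_{t,\delta}})^2$, where $x_{t,\delta}=\ell+\log(2(t+1)^{K+2})$. Hence there is a constant $c=c(K,M)$ with
\begin{equation}
  \sqrt\ell\le\sqrt{\beta(t,\delta)}\le\sqrt\ell+c\,t^{1/12}
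  \qquad\text{for all }t\ge K\text{ and }\delta\in(0,1).
  \label{eq:sandwich}
\end{equation}
Let $W=\sup_{t\ge K}t^{-1/12}\sqrt{Q_t}$, which does not depend on $\delta$. For $u>0$, Eqs.~(\ref{eq:confidence}) and~(\ref{eq:sandwich}) at the level $\exp(-u^2)$ give $\Prob_{\bmu}(W>c+u)\le\exp(-u^2)$. So $W$ has finite moments of all orders.

Since $N_i(t)\ge\sqrt t/K^2$, we have $e_t^2\le2K^2t^{-1/2}Q_t$, and thus $e_t\le2KWt^{-1/6}$. Insert this in Eq.~(\ref{eq:pathwise}), use $\sum_{s=1}^ts^{-1/6}\le\frac65t^{5/6}$, and multiply by $\sqrt t$. This gives $|\sqrt{Z_t}-\gamma\sqrt t|\le14KWt^{1/3}+\gamma K^2$. With $V=14KW+\gamma K^2+c$, Eq.~(\ref{eq:sandwich}) now yields
\begin{equation}
  \Bigl|\bigl(\sqrt{Z_t}-\sqrt{\beta(t,\delta)}\bigr)-\bigl(\gamma\sqrt t-\sqrt\ell\bigr)\Bigr|\le Vt^{1/3}
  \qquad\text{for all }t\ge K\text{ and }\delta\in(0,1).
  \label{eq:master}
\end{equation}

\paragraph{Step 3: dominated convergence.}
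For $K\le t<\tau_\delta$, we have $Z_t\le\beta(t,\delta)$, so Eq.~(\ref{eq:master}) gives $\gamma\sqrt t\le\sqrt\ell+Vt^{1/3}$. One of the two terms on the right is at least $\gamma\sqrt t/2$, so $t\le4\ell/\gamma^2$ or $t\le(2V/\gamma)^6$. Therefore,
\begin{equation}
  \tau_\delta\le K+4\ell/\gamma^2+(2V/\gamma)^6.
  \label{eq:domination}
\end{equation}
In particular, $\tau_\delta$ is almost surely finite. With Step~1, this proves $\delta$-correctness.

Fix an outcome with $V<\infty$, and let $\delta\downarrow0$. By Eq.~(\ref{eq:domination}), $V\tau_\delta^{1/3}=O(\ell^{1/3})$. Eq.~(\ref{eq:master}) at $t=\tau_\delta$ gives the first inequality below. That inequality forces $\tau_\delta>K$ for small $\delta$, and Eq.~(\ref{eq:master}) at $t=\tau_\delta-1$ then gives the second:
\[
  \gamma\sqrt{\tau_\delta}\ge\sqrt\ell-O(\ell^{1/3}),
  \qquad
  \gamma\sqrt{\tau_\delta-1}\le\sqrt\ell+O(\ell^{1/3}).
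\]
Hence $\tau_\delta/\ell\to\gamma^{-2}=T_{\preceq}(\bmu)$ almost surely. For $\ell\ge1$, Eq.~(\ref{eq:domination}) bounds $\tau_\delta/\ell$ by $K+4/\gamma^2+(2V/\gamma)^6$, which does not depend on $\delta$ and has finite moments of all orders. Dominated convergence gives convergence in $L^p$ for every $p\in[1,\infty)$. The case $p=1$ proves Eq.~(\ref{eq:optimality}).
\end{proof}

\section{The Lower Bound for Arbitrary Algorithms}
\label{app:lower-bound}

This appendix is not used above and is not new. It recalls, following \citet{garivier2016} and \citet[Theorem~1]{xue2026}, why the constant in Eq.~(\ref{eq:optimality}) cannot be improved.

Let $\kl$ denote the binary relative entropy. For our observation model, Lemma~1 of \citet{kaufmann2016} states that, for any almost surely finite stopping time $\tau$ and any event $E$ determined at time $\tau$,
\[
  \frac12\sum_i\E_{\bmu}[N_i(\tau)]\,\|\mu_i-\nu_i\|_2^2\ge\kl\bigl(\Prob_{\bmu}(E),\Prob_{\bnu}(E)\bigr).
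\]
Consider a $\delta$-correct algorithm with $\delta<1/2$ and $\E_{\bmu}[\tau_\delta]<\infty$, and let $E$ be the event that it outputs $A^*$. For every $\bnu\in\Alt(\bmu)$, the right side is at least $\kl(1-\delta,\delta)>0$. The left side equals $\E_{\bmu}[\tau_\delta]\,\|\bmu-\bnu\|_w^2$, where $w=\E_{\bmu}[N(\tau_\delta)]/\E_{\bmu}[\tau_\delta]$. Taking the infimum over $\bnu$ and using $f(w)\le\gamma$ gives
\[
  \E_{\bmu}[\tau_\delta]\ge T_{\preceq}(\bmu)\kl(1-\delta,\delta)
  =(1-o(1))\,T_{\preceq}(\bmu)\log(1/\delta).
\]

\end{document}
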